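# A Dichotomy for Network Flow Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable flows in trading networks whose agents are copies, of arbitrary size, of finitely many types. A type is any consistent, Lipschitz and efficiently computable choice function over several goods, and the ordinary flow-conserving agents are among the types. Stability forbids blocking trees of contracts. We classify the complexity of this problem for every such family. Group together the goods that influence one another. Suppose that in each group either the agents are fully substitutable after some goods are reversed, or there are prices at which no agent amplifies a change in its offers. Then an ε-stable flow can be found in time polynomial in the input size and in the ratio of the largest capacity to ε. For every other family the problem is PPAD-complete, even for constant ε and acyclic networks. For rational piecewise linear types on the easy side, an exact stable flow can be found in quasi-polynomial time, and in polynomial time if every group satisfies the price condition. We derive these results from a dichotomy for fixed points of systems of Lipschitz gates, in which Kirchhoff's law is the case p = 1 of a family of ℓ_p conditions.

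## 1 Introduction

The theorem of Gale and Shapley [1] has two parts: a stable marriage exists, and it can be found quickly. Both parts extend from marriages to trading networks, where vertices are firms and edges are contracts. Fleiner [2] proved that stable flows exist when firms rank their contracts and obey Kirchhoff's law, and Cseh and Matuschke [3] gave a fast augmenting algorithm. Firms that manufacture do not obey that law. Lin and Nguyen [4] therefore introduced networks whose agents come from a prescribed family of mappings. They gave a polynomial algorithm for monotone piecewise linear mappings from total inflow to total outflow. They asked which other families can be handled, and what happens when a contract has more than two parties.

Behind these questions is a general one: *for which families of agents can a stable flow be computed?* The usual sufficient condition in this area is full substitutability [5,6,7]. It excludes even an assembly firm, whose inputs are complements. When quantities are continuous, existence survives complementarities [9,10], so the remaining obstacle is computation. PPAD-hardness is known for particular models, such as fractional hypergraph matching [11] and stable multicommodity flow [12]. If arbitrary sets of contracts may block, even existence is NP-hard to decide [13].

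In this paper we answer the question for every finite family of consistent, Lipschitz and efficiently computable choice functions that includes the Kirchhoff agents. Agents may have any size, and blocking coalitions are trees. Within a class of goods that influence one another, there are exactly two ways to avoid PPAD-hardness. One is full substitutability, up to reversing some goods. The other is a conservation law: at suitable prices, a change in an agent's offers changes its rejections by no more in value. The second condition permits complementarities. If some class fails both conditions, the problem is PPAD-complete. In particular, with one good and one agent of constant gain different from 1, adding *any* type that is not fully substitutable makes the problem hard.

Two earlier results are closest in spirit. Chen, Paparas and Yannakakis [14] give a general sufficient condition on a family of utilities for market equilibrium to be PPAD-hard. Mayr and Subramanian [15] study the stability of Boolean networks as a function of the set of gates, and Feder [16] develops the theory of the nonexpansive ones. Our hardness proof starts from the Pure-Circuit problem [17]. The algorithms for the basic dichotomy are self-contained. For high precision we use recent algorithms for nonexpansive maps [19,20,21] and monotone maps [22].

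In section 2, we define trading networks and a more general model, systems of gates, and state the dichotomy for each.

In section 3, we prove hardness for systems. The main step shows that the gates can be wired into an amplifier unless all of them are nonexpansive in one weighted ℓ_p norm.

In section 4, we give algorithms for all remaining families of gates.

In section 5, we reduce trading networks to systems and back, and apply the result to converters, assembly firms and three-party contracts.

## 2 Preliminaries

### 2.1 $\mathcal C$-agent, $\mathcal C$-network, and Stable Flow

Fix a finite set of *goods*. A *choice function* has $d$ *ports*, each labeled by a good and by a side, buying or selling. It is a map $C:\mathbb R_{\ge0}^d\to\mathbb R_{\ge0}^d$ with $C(u)\le u$. Here $u$ is the vector of amounts offered, $C(u)$ is taken, and $R(u)=u-C(u)$ is rejected. We always assume the following:

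1. $C$ is *consistent*, as in [8]: if $C(u)\le u'\le u$, then $C(u')=C(u)$.
2. $C$ is Lipschitz.
3. At a rational point, $C$ can be computed to $k$ bits in time polynomial in $k$ and the length of the point.

A *Kirchhoff agent* trades one good and ranks its ports on each side. It buys and sells the smaller of its two total offers, filling each side in order of preference. Throughout, $\mathcal C$ is a finite family of choice functions containing, for each good, a Kirchhoff agent with at least five ports on each side.

**Definition 1.** A *$\mathcal C$-agent* $v$ has a type $C\in\mathcal C$ and a size $\lambda>0$, and chooses by $C^v(u)=\lambda C(u/\lambda)$. A *$\mathcal C$-network* consists of $\mathcal C$-agents, a source $s$, a sink $t$, and contracts $e$ with capacities $c_e\ge0$. A contract runs from a selling port to a buying port of the same good at another agent, from $s$ to a buying port, or from a selling port to $t$. Each port has exactly one contract.

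Ports that we do not mention have contracts of capacity zero with $s$ or $t$. A *flow* is a vector $x$ with $0\le x_e\le c_e$. Its restriction to the contracts of $v$ is $x_v$.

**Definition 2.** A flow $x$ is *ε-stable* if $\|C^v(x_v)-x_v\|_\infty\le\varepsilon$ for every agent $v$ and there is no ε-blocking tree. An *ε-blocking tree* is a nonempty tree of contracts, ignoring directions, with increments $\varepsilon<r_e\le c_e-x_e$, such that:

1. $s$ and $t$ occur only as leaves.
2. Every agent $v$ in the tree, when offered $x_v$ plus the increments on its tree edges, takes $x_e+r_e$ on each of those edges.

A *stable* flow is a 0-stable flow.

Blocking trees go back to Ostrovsky [5] and extend the blocking paths of [4]. As in [4], a vertex may occur several times, and each occurrence is judged separately. The edges at one occurrence are distinct contracts. Paths alone would be too weak, since no path can activate an idle firm that needs two inputs and a customer.

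Draw an arc $\sigma\to\tau$ between goods if, for some type, the rejection at a port of good $\tau$ depends on the offer at a port of good $\sigma$. The strongly connected components are the *classes*.

**Definition 3.** Let $K$ be a class, and let $i,j$ range over the ports with goods in $K$.

1. $K$ is *conservative* if its goods have positive prices such that every type satisfies
$$\sum_j w_j\,|R_j(u)-R_j(u')|\le\sum_i w_i\,|u_i-u'_i|$$
whenever $u$ and $u'$ agree on all other ports. Here $w_i$ is the price of the good at port $i$.
2. $K$ is *substitutable* if its goods have signs $\chi_\tau=\pm1$ such that $\chi_i\chi_jR_j$ is nondecreasing in $u_i$ for every type. Here $\chi_i$ is $\chi_\tau$ at a buying port of good $\tau$, and $-\chi_\tau$ at a selling port.

With all signs positive, the second condition is full substitutability. A negative sign exchanges the buyers and sellers of a good. For fully substitutable agents the signs inside the absolute values are known, and the first condition becomes the laws of aggregate demand and supply [6], measured in value.

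### 2.2 $\mathcal F$-system and Equilibrium

A *gate* is a Lipschitz map $g:\mathbb R_{\ge0}^a\to\mathbb R^b$, computable as above, whose inputs and outputs are labeled by goods. Let $\mathcal F$ be any finite family of gates. Write $[z]_l^c$ for the point of $[l,c]$ nearest to $z$.

**Definition 4.** An *$\mathcal F$-system* consists of scaled gates $\lambda g(\cdot/\lambda)$, with $g\in\mathcal F$ and $\lambda>0$, joined by wires. Each input has exactly one wire. That wire comes from an output of the same good or from a source of value 0. Each output feeds at most one wire. Wire $i$ has an offset $b_i$ and bounds $0\le l_i\le c_i$. For $f\in\prod_i[l_i,c_i]$, put
$$G_i(f)=[\,y_i+b_i\,]_{l_i}^{c_i},$$
where $y_i$ is the value at the tail of wire $i$ when the gates receive $f$. We call $f$ an *ε-equilibrium* if $\|G(f)-f\|_\infty\le\varepsilon$.

A wire with $l_i=c_i$ supplies a constant. Classes are defined as before, with $\sigma\to\tau$ if some output of good $\tau$ depends on an input of good $\sigma$. A *$K$-section* of a gate is obtained by fixing the inputs outside the class $K$ at any values and deleting the outputs outside $K$. Given prices, put $\|x\|_{p,w}=\|(w_ix_i)_i\|_p$.

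**Definition 5.** A class $K$ of $\mathcal F$ is *tame* if it has at least one of the following properties.

1. *Conservative:* for some $p\in[1,\infty]$ and positive prices $w$, all $K$-sections are nonexpansive in $\|\cdot\|_{p,w}$.
2. *Monotone:* all $K$-sections are nondecreasing after the order is reversed on a fixed set of goods.
3. *Fork-free:* in every $K$-section, a change of one input changes at most one output.
4. *Join-free:* in every $K$-section, each output depends on at most one input.

The exponent cannot be fixed in advance. For rational $p\ge1$, the three gates $2^{-1/p}(x,x)$, $2^{1/p-1}(x+y)$ and $-x$ form a family that is conservative for this $p$ only and has none of the other properties.

### 2.3 The Dichotomies

The family is fixed. The input is a network or a system, together with $\varepsilon>0$. All input numbers are rational and written in binary. Let $U$ be the largest capacity or upper bound. By PPAD-complete we mean equivalent to a PPAD-complete problem under polynomial reductions.

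**Theorem 1.** *Every $\mathcal C$-network has a stable flow. Moreover:*

1. *If every class is conservative or substitutable, an ε-stable flow can be found in time polynomial in the input size and $U/\varepsilon$.*
2. *Otherwise the problem is PPAD-complete. It is hard for a constant ε, for acyclic networks with three layers of agents whose sizes and capacities come from a finite set, and even if only stars may block.*
3. *If every class is substitutable or conservative with rational prices, the time is quasi-polynomial in the input size. It is polynomial if every class is of the latter kind.*

**Theorem 2.** *Let $\mathcal F$ be a finite family of gates.*

1. *If every class is tame, an ε-equilibrium can be found in time polynomial in the input size and $U/\varepsilon$.*
2. *Otherwise the problem is PPAD-complete. It is hard for a constant ε, with all numbers from a finite set.*
3. *If every class is monotone, fork-free, join-free, or conservative with rational prices, the time is quasi-polynomial in the input size. It is polynomial if every class is of one of the last three kinds.*

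The map $G$ is a Lipschitz self-map of a box and can be evaluated efficiently. Hence an exact equilibrium exists by Brouwer's theorem, and finding an ε-equilibrium is in PPAD [23]. The rest of Theorem 2 is proved in sections 3 and 4.

## 3 Hardness of $\mathcal F$-systems

### 3.1 Pure-Circuit

**Definition 6.** An instance of *Pure-Circuit* consists of nodes and constraints of two kinds. Each node is the output of exactly one constraint. A solution gives each node a value in $\{0,1,\bot\}$ such that:

1. NOR (two inputs, one output): the output is 1 if both inputs are 0, and it is 0 if some input is 1.
2. PURIFY (one input, two outputs): at least one output is in $\{0,1\}$, and if the input is in $\{0,1\}$, both outputs equal it.

**Lemma 1** ([17]). *Pure-Circuit is PPAD-complete.*

We may assume that each node is used as an input at most once. Indeed, a node with several uses can be passed through a tree of PURIFY constraints. If the node has value 0 or 1, so do all the leaves. Thus a solution of the new instance solves the old one.

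### 3.2 Amplifiers

Fix a class $K$. Let $\mathcal J$ consist of the Jacobians of the gates at interior points of differentiability, restricted to the inputs and outputs in $K$. By the theorems of Rademacher and Fubini, a gate is differentiable almost everywhere on almost every line in a given direction. Integrating along such lines and using continuity gives three facts.

1. Every arc inside $K$ is witnessed by a nonzero entry of a matrix in $\mathcal J$.
2. If all matrices in $\mathcal J$ are nonexpansive in $\|\cdot\|_{p,w}$, then $K$ is conservative.
3. If there are signs $\chi$ such that every nonzero entry from good $\sigma$ to good $\tau$ has sign $\chi_\sigma\chi_\tau$, then $K$ is monotone.

A *linear circuit* is an acyclic arrangement of matrices from $\mathcal J$. A wire runs from a circuit input or matrix output to a matrix input or circuit output of the same good. It multiplies its value by a number in $[0,1]$. Each input and output has at most one wire, and an end that receives no wire reads 0. A circuit with one input and one output is multiplication by a number, its *gain*.

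**Theorem 3.** *If $K$ is not conservative, some linear circuit from a good to itself has gain of absolute value greater than 1.*

The exponent $p$ will be read off from the growth of a norm on constant vectors, as in the characterization of ℓ_p norms by Aubrun and Nechita [18]. The prices require a further argument.

*Proof.* Suppose there is no such circuit. A *signal* is a finite real vector with entries labeled by goods in $K$. Write $x\Rightarrow y$ if some circuit maps $x$ to $y$. This relation is transitive. It is preserved by concatenation $\oplus$ and by multiplying both sides by a real number. Entries may be dropped or shrunk, and zeros may be added.

Fix a good $o\in K$. By strong connectivity there is $\gamma>0$ such that every good is joined to $o$, in both directions, by circuits of absolute gain at least $\gamma$. Define
$$N(x)=\sup\{|z|:\ x\Rightarrow z,\ z\text{ a single entry of good }o\}.$$
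Then $x\Rightarrow y$ implies $N(y)\le N(x)$. By linearity, $N(x\oplus x')\le N(x)+N(x')$.

Let $a(k)$ be the supremum of $N$ over signals with $k$ entries of good $o$ in $[-1,1]$. Our assumption gives $a(1)=1$. So $a$ is nondecreasing and $1\le a(k)\le k$. If $x\Rightarrow z$ and $x'\Rightarrow z'$ for two such signals, then $\bigoplus_jx'_jx\Rightarrow zx'\Rightarrow zz'$. Hence $a(kk')\ge a(k)a(k')$. Put
$$\theta=\sup_{k\ge2}\frac{\log a(k)}{\log k}\in[0,1].$$
A signal with $k$ entries of any goods in $[-r,r]$ can be produced from $k$ entries of good $o$ in $[-r/\gamma,r/\gamma]$. It therefore satisfies
$$N(x)\le rk^\theta/\gamma.\tag{1}$$
If $0<\delta<\theta$, choose $k_0\ge2$ with $a(k_0)\ge k_0^{\theta-\delta}$. Supermultiplicativity gives
$$a(k)\ge(k/k_0)^{\theta-\delta}\quad\text{for all }k\ge1.\tag{2}$$

**The case $\theta=0$.** Let $r_\tau$ be the supremum of $|z|$ over entries $z$ of good $\tau$ that can be produced from signals of good $o$, of any length, with entries in $[-1,1]$. Since $a\equiv1$, we have $\gamma\le r_\tau\le1/\gamma$. Suppose each entry of $x$ is smaller in absolute value than the $r_\tau$ of its good. Then $x$ can be produced in this way, entry by entry. So can each entry of $Ax$, for $A\in\mathcal J$. Thus every $A$ is nonexpansive for $p=\infty$ and $w_\tau=1/r_\tau$, a contradiction.

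**The case $\theta>0$.** Put $p=1/\theta$. Let $m_\tau(x)$ be the sum of $|x_i|^p$ over the entries of good $\tau$. The vectors $m(y)-m(x)$ with $x\Rightarrow y$ form a convex cone in $\mathbb R^K$. By Lemma 2 below, this cone misses the open positive orthant. Separation gives a nonzero $v\ge0$ with $v\cdot m(y)\le v\cdot m(x)$ whenever $x\Rightarrow y$.

A circuit of gain $\kappa\neq0$ from $\sigma$ to $\tau$ shows that $v_\sigma\ge|\kappa|^pv_\tau$. So all coordinates of $v$ are positive. Since $x\Rightarrow Ax$, every $A\in\mathcal J$ is nonexpansive for $p$ and $w_\tau=v_\tau^{1/p}$. This is again a contradiction. □

**Lemma 2.** *In the case $\theta>0$ above, there is no pair $x\Rightarrow y$ with $m_\tau(y)>m_\tau(x)$ for all $\tau\in K$.*

*Proof.* Suppose there is one, and delete its zero entries. For $\rho>1$, round the absolute values in $x$ up, and those in $y$ down, to integer powers of $\rho$. We still have $x\Rightarrow y$. The strict inequalities survive if $\rho$ is close to 1. All entries are now $\pm\rho^d$ with $|d|\le D$, for some integer $D\ge1$. Choose $\mu_\tau>0$ and $\eta>0$ with
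$$m_\tau(x)<\mu_\tau<(1+\eta)\mu_\tau<m_\tau(y),$$
and put $q=\rho^p$.

We will run the circuit at many scales at once. A *pair at level $j$* consists of the two entries $\pm\rho^{-j}$ of one good. Let $S(Z,H)$ be the signal with $\lfloor\mu_\tau Zq^j\rfloor$ pairs of good $\tau$ at level $j$, for every $\tau$ and every integer $|j|\le H$. We claim that, for a constant $Z_0>0$,
$$S(Z,H)\Rightarrow S((1+\eta)Z,\,H-2D)\quad\text{if }H\ge2D\text{ and }Zq^{-H}\ge Z_0.\tag{3}$$

For every $|i|\le H-D$, apply the circuit to $\lfloor Zq^i\rfloor$ copies of $\rho^{-i}x$ and to equally many copies of $-\rho^{-i}x$. An entry $\pm\rho^d$ of $x$ or $y$ then corresponds to $\lfloor Zq^i\rfloor$ pairs at level $i-d$.

Only levels $|j|\le H$ are consumed. At level $j$, the number of pairs of good $\tau$ consumed is an integer that is at most $Zq^jm_\tau(x)$. So these pairs are available. At each level $|j|\le H-2D$, the number produced is at least $Zq^jm_\tau(y)-\ell$, where $\ell$ is the length of $y$. This is at least $(1+\eta)\mu_\tau Zq^j$ if $Z_0$ is large. Dropping the surplus proves (3).

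Take $H=2Dn$ and $Z=Z_0q^{2Dn}$, and apply (3) $n$ times. The result contains $k=\lfloor\mu_o(1+\eta)^nZ\rfloor$ pairs $\pm1$ of good $o$. From these we can obtain any $k$ entries in $[-1,1]$. Hence $N(S(Z,H))\ge a(k)$.

On the other hand, $q^\theta=\rho$. By (1), each of the $2H+1$ levels contributes $O(Z^\theta)$ to $N(S(Z,H))$. With (2), we obtain for every fixed $\delta\in(0,\theta)$
$$(1+\eta)^{n(\theta-\delta)}=O(nZ^\delta)=O\big(n\,q^{2Dn\delta}\big).$$
For small $\delta$ this fails as $n\to\infty$. □

Next we turn amplifiers into a device that transmits a bit. Given *thresholds* $\alpha_0\ne\alpha_1$, say that a real number *reads* $i\in\{0,1\}$ if it equals $\alpha_i$ or lies beyond $\alpha_i$, on the side away from $\alpha_{1-i}$. Otherwise it reads $\bot$.

**Lemma 3.** *Suppose $K$ is neither conservative nor monotone. Let $\sigma,\tau\in K$, let $\alpha_0\ne\alpha_1$ be thresholds, and let $\beta_0\ne\beta_1$ be nonnegative rationals. There is an acyclic subsystem with rational data, called a relay, that joins any output of good $\sigma$ to any input of good $\tau$. The bounds of its last wire are $\beta_0$ and $\beta_1$, in increasing order. For all sufficiently small ε, the following holds in every ε-equilibrium: if the output reads $i\in\{0,1\}$, the last wire is within ε of $\beta_i$.*

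*Proof.* The gain of a circuit is affine in each multiplier separately. So the multipliers in Theorem 3 may be taken to be 0 or 1, and wires with multiplier 0 may be deleted.

Give each nonzero entry in $\mathcal J$ its sign, and consider walks along such entries. If for each good all walks from $o$ to that good had the same sign, these signs would make $K$ monotone. So two walks from $o$ to some good have opposite signs. Continuing both back to $o$ gives a closed walk of negative gain. Series composition now yields circuits from $\sigma$ to $\tau$, with all multipliers 1, whose gains are arbitrarily large and of either sign.

Put $\Delta=(\alpha_1-\alpha_0)/2$. Choose such a circuit with gain $|\kappa|>1$ so that $\kappa\Delta$ has the sign of $\beta_1-\beta_0$ and $|\kappa\Delta|\ge|\beta_1-\beta_0|+2$.

Each matrix in the circuit comes from a gate $g$ at an interior point $z$. Replace it by $g$, and hold each unwired input at its value in $z$. Give a wire from output $j$ of $(g,z)$ to input $i$ of $(g',z')$ the offset $z'_i-g_j(z)$ and the bounds $[0,2z'_i]$. The resulting subsystem computes a function $h$ of its one free input. By the chain rule, $h'(\xi)=\kappa$, where $\xi>0$ is the base value of that input.

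Multiply all sizes, offsets and bounds by $\lambda$. The subsystem now computes $\lambda h(\cdot/\lambda)$. For large $\lambda$, we have $\lambda\xi>|\Delta|$, and the values at $\lambda\xi\pm\Delta$ are within 1 of $\lambda h(\xi)\pm\kappa\Delta$.

Add a first wire with offset $\lambda\xi-(\alpha_0+\alpha_1)/2$ and bounds $\lambda\xi\pm|\Delta|$. Add a last wire with offset $(\beta_0+\beta_1)/2-\lambda h(\xi)$ and the prescribed bounds. An output reading 0 or 1 drives the first wire to $\lambda\xi-\Delta$ or $\lambda\xi+\Delta$, respectively. Before truncation, the last wire then overshoots $\beta_0$ or $\beta_1$ by at least 1. The subsystem is acyclic and Lipschitz. So the overshoot stays positive when its data are replaced by close rationals and each wire has a small error. □

### 3.3 The Reduction

**Theorem 4.** *If some class $K$ is not tame, finding an ε-equilibrium is PPAD-hard for a constant ε, with all numbers from a finite set.*

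*Proof.* We implement each constraint of Pure-Circuit by one gate. Each output receives thresholds $\alpha_0,\alpha_1$. Each active input receives values $\beta_0,\beta_1$, and the other inputs are constants. All conditions imposed below are open, so the input values and constants may be taken rational.

*PURIFY.* Since $K$ is not fork-free, some section has two outputs $\phi,\phi'$ that both change when one input moves from $\beta_0$ to $\beta_1$. The curve traced by $(\phi,\phi')$ is Lipschitz, so it is compact and has measure zero in the plane. Hence the open rectangle spanned by its endpoints contains a nondegenerate closed rectangle $W\times W'$ that misses the curve.

Use the endpoints of $W$ as thresholds for $\phi$, with $\alpha_0$ the one nearer to $\phi(\beta_0)$. Do the same for $\phi'$ and $W'$. For every input between $\beta_0$ and $\beta_1$, at least one output reads 0 or 1. For inputs near $\beta_i$, both read $i$.

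*NOR.* Since $K$ is not join-free, some output $\psi$ of a section depends on at least two inputs. Then some point lies on two axis-parallel lines along which $\psi$ is nonconstant. To see this, suppose not, and take one nonconstant line. Every line crossing it in another axis direction is constant. So shifting it along any other axis leaves its values unchanged. Repeating such shifts shows that $\psi$ depends on only one input.

We can therefore fix all but two inputs and obtain a function on a rectangle that depends on both. Lemma 4 below gives points $(\beta_0,\beta'_0)$ and $(\beta_1,\beta'_1)$. Consider the values of $\psi$ when one input is at its value for 1 and the other is anywhere between its two values. A gap separates all of these from $\psi(\beta_0,\beta'_0)$. Put both thresholds strictly inside the gap, with $\alpha_1$ nearer to $\psi(\beta_0,\beta'_0)$. The output reads 1 when both inputs are near their values for 0. It reads 0 when either input is near its value for 1.

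For each node that is used as an input, join its output to that input by a relay. Only nine kinds of relay occur, so one constant ε suffices. In an ε-equilibrium, give each node the value that its output reads. Lemma 3 and the properties above show that all constraints hold. □

**Lemma 4.** *Let $\psi$ be continuous on a closed rectangle $Q$ and depend on both variables. Then some nondegenerate axis-parallel subrectangle has a vertex $P$ with the following property: $\psi(P)$ is strictly larger than all values on the two sides not containing $P$, or strictly smaller than all of them.*

*Proof.* Suppose not. If $\psi<c$ on two adjacent sides of a subrectangle, then $\psi<c$ on all of it. Otherwise a point with $\psi\ge c$, together with the common vertex of those sides, would span a rectangle as in the statement.

Let $V$ be a component of $\{\psi<c\}$. Any two points of $V$ are joined in $V$ by an axis-parallel polygonal path. By the preceding observation and induction on the segments, the bounding box of the path lies in $V$. Hence $V=I\times J$ for relatively open intervals $I$ and $J$.

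Suppose both intervals are proper. Take an endpoint $a\notin I$ of $I$ and an endpoint $b\notin J$ of $J$. Then $\psi\ge c$ on $\{a\}\times\bar J$ and on $\bar I\times\{b\}$. Any $P\in V$ spans with $(a,b)$ a rectangle as in the statement, which is impossible. So $V$ is $Q$, a proper horizontal strip, or a proper vertical strip.

Components of sublevel sets, at any two levels, are nested or disjoint. A proper horizontal strip and a proper vertical strip are neither. So only one kind occurs, and $\psi$ depends on only one variable, a contradiction. □

## 4 Algorithms for Tame $\mathcal F$-systems

Process the classes in topological order. Once the wires of earlier classes are fixed, the coordinates of $G$ in a class $K$ depend only on the wires of $K$. It is enough to find an ε-fixed point of this restricted map, which we again call $G$.

Each input has one wire and each output feeds at most one. Scaling, offsets and truncation preserve all four properties in Definition 5. So $G$ inherits the property of $K$. Let $m$ be its dimension and $L\ge1$ its Lipschitz constant in the maximum norm. We may assume $\varepsilon\le U$. In each iteration or bisection below, polynomially many bits of working precision make rounding errors negligible, since only polynomially many Lipschitz maps are composed.

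### 4.1 Conservative and Monotone Classes

For high precision we use two known results.

**Lemma 5** ([19, Theorem 1]; the case $p=\infty$ is from [20]; see also [21]). *Fix $p\in[1,\infty]$. Suppose an ℓ_p-nonexpansive self-map $F$ of $[0,1]^m$ can be evaluated to any requested number of bits. Then a point with $\|F(x)-x\|_p\le\varepsilon$ can be found deterministically with $\mathrm{poly}(m,\log(1/\varepsilon))$ evaluations and bit operations.*

**Lemma 6** ([22, Theorem 1]). *A fixed point of a monotone self-map of $\{1,\dots,\nu\}^m$ can be found deterministically with $(\log\nu)^{O(\log^2m)}$ queries and bit operations.*

**Conservative classes.** Put $\delta=\varepsilon/(2U)$, and let $l$ be the lower corner of the box. The map $(1-\delta)G+\delta l$ is within $\varepsilon/2$ of $G$, and it contracts $\|\cdot\|_{p,w}$ by the factor $1-\delta$. So $O(\delta^{-1}\log(2mU/\varepsilon))$ iterations give an ε-fixed point of $G$. This requires no knowledge of $p$ or $w$.

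If the prices are rational, multiply each coordinate by its price and shrink the box uniformly into the unit cube. Extend the map to the cube by first projecting onto the box. Apply Lemma 5 and project its answer onto the box, which does not increase the residual. This takes polynomial time.

**Monotone classes.** Discard constant wires. Rescale each remaining interval to $[0,1]$, reversing it where required, so that $G$ is nondecreasing. Put $\nu=\lceil3U/\varepsilon\rceil$ and
$$G'_i(x)=\Big(1-\frac1\nu\Big)G_i(x)+\frac1{m\nu}\sum_jx_j.$$
Between distinct comparable points of the grid of step $1/\nu$, each coordinate of $G'$ increases by at least $1/(m\nu^2)$. Evaluate $G'$ by a fixed deterministic procedure with at most half this error, truncate to $[0,1]$, and round down to the grid. The resulting grid map is monotone.

At its fixed points, $\|G(x)-x\|_\infty\le3/\nu$, which is at most ε in the original units. Iteration from the bottom finds one in $O(m\nu)$ steps. Lemma 6 finds one in quasi-polynomial time.

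### 4.2 Fork-free and Join-free Classes

The next proof adapts an idea from Boolean nonexpansive networks [15,16]: the external outputs are the same in all stable states and can be found by iteration.

**Lemma 7.** *For a fork-free class, an ε-fixed point can be found in polynomial time.*

*Proof.* The map $G$ does not increase the Hamming distance $d$. We choose $f_1,\dots,f_m$ in order. Suppose $f_{<k}$ is chosen. For $\xi\in[l_k,c_k]$ and any starting values $z^0$ of the later coordinates, put
$$z^{r+1}=G_{>k}(f_{<k},\xi,z^r),\qquad y^r=G_k(f_{<k},\xi,z^r).$$
By Brouwer's theorem this iteration has a fixed point $z^*$. Let $y^*$ be its output. Then
$$d(z^{r+1},z^*)+\mathbf 1[y^r\ne y^*]\le d(z^r,z^*).$$
So $y^r\ne y^*$ for at most $m$ indices $r$. The median $h(\xi)$ of $y^0,\dots,y^{2m}$ therefore equals $y^*$ and does not depend on $z^0$.

The function $h$ maps $[l_k,c_k]$ into itself and is $L^{2m+1}$-Lipschitz. Find $f_k$ with $|h(f_k)-f_k|\le\eta$ by bisection.

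For the final vector, let $\delta_k=\max_{j\ge k}|G_j(f)-f_j|$ and $\delta_{m+1}=0$. Run the iteration with $\xi=f_k$ and $z^0=f_{>k}$. Then $\|z^{r+1}-z^r\|_\infty\le L^r\delta_{k+1}$. So $y^0,\dots,y^{2m}$ and their median are within $\Lambda\delta_{k+1}$ of $G_k(f)$, where $\Lambda=2mL^{2m}$. Thus $\delta_k\le\eta+\Lambda\delta_{k+1}$. It suffices to take $\eta=\varepsilon/(m\Lambda^m)$, which has polynomial bit length. □

**Lemma 8.** *For a join-free class, an ε-fixed point can be found in polynomial time.*

*Proof.* Each $G_i$ depends only on one coordinate $\pi(i)$. Put $\pi(i)=i$ if $G_i$ is constant. The algorithm need not know $\pi$.

Start from any $x$ in the box and perform rounds $k=1,\dots,m$. In round $k$, replace $G_k$ by a constant $\xi$, and let $x(\xi)$ be the result of applying the modified map $m$ times to $x$. Find $\xi$ with $|G_k(x(\xi))-\xi|\le\eta$ by bisection, and replace $x$ by $x(\xi)$. After the last round, apply $G$ another $m$ times.

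Write $r_i(x)=|G_i(x)-x_i|$, so that $r_i(G(x))\le Lr_{\pi(i)}(x)$. If $k$ lies on a cycle of $\pi$, then after round $k$ every residual on that cycle is at most $\eta$. After the last such round, the cycle evolves under $G$ itself. Also, $\pi^m(i)$ lies on a cycle for every $i$. Hence all final residuals are at most $L^{m^2}\eta$. Take $\eta=\varepsilon/L^{m^2}$. □

This completes the proof of Theorem 2.

## 5 Stability of $\mathcal C$-networks

We associate a family of gates with $\mathcal C$. Split every good $\tau$ into $\tau^+$, for offers made by sellers, and $\tau^-$, for offers made by buyers. Each type gives the gate $-R$. At a buying port of good $\tau$, its input has good $\tau^+$ and its output has good $\tau^-$. At a selling port the labels are exchanged. Call this family $\mathcal F_{\mathcal C}$. Let $L\ge1$ be a Lipschitz constant, in the maximum norm, for all types. It is valid for agents of every size.

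### 5.1 A Reduction from Networks to Systems

**Theorem 5.** *For every $\mathcal C$-network there is an $\mathcal F_{\mathcal C}$-system, with the same $U$, whose η-equilibria yield $3(L+1)\eta$-stable flows, for every $\eta\ge0$. For rational $\eta>0$, both steps take polynomial time.*

The system is the fixed-point form of deferred acceptance [24]. For the existence of tree-stable outcomes with complementarities, compare [10].

*Proof.* Use one gate for each agent. A contract $e$ between agents $v$ and $w$ becomes two wires with bounds $[0,c_e]$, expressing
$$u^w_e=c_e-R^v_e(u^v),\qquad u^v_e=c_e-R^w_e(u^w).\tag{4}$$
A contract between $v$ and $s$ or $t$ becomes the constant $u^v_e=c_e$.

Take an η-equilibrium, and put $\hat x^v=C^v(u^v)$ and $\varepsilon=3(L+1)\eta$. By (4), the sum $R^v_e+R^w_e$ is within η of both $c_e-\hat x^v_e$ and $c_e-\hat x^w_e$. So we can compute a flow $x$ with $\|x_v-\hat x^v\|_\infty\le3\eta$ for all $v$. Consistency gives $C^v(\hat x^v)=\hat x^v$. Hence $\|C^v(x_v)-x_v\|_\infty\le\varepsilon$.

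We use the following observation: *if $R_e(u)>0$, raising $u_e$ by any amount does not change the choice.* After a small raise from $u$ to $u'$, continuity gives $C(u')\le u\le u'$. Consistency then gives $C(u')=C(u)$. The set of raises that preserve the choice is closed, and this argument extends it beyond each of its points. This proves the observation.

Suppose an ε-blocking tree exists. Call $v$ *tight* at $e$ if $R^v_e(u^v)=0$ and $u^v_e<c_e$. No agent is tight at a contract with $s$ or $t$. On a tree edge between two agents,
$$R^v_e+R^w_e\ge c_e-x_e-4\eta\ge r_e-4\eta>0,$$
so at most one end is tight. The tree has one more occurrence of an agent than it has such edges. Therefore some occurrence, of an agent $v$, is tight at none of its edges.

By the observation, raising $u^v$ to capacity on those edges leaves the choice $\hat x^v$ unchanged. Let $y$ equal $\max(\hat x^v_e,x_e+r_e)$ on those edges and $\hat x^v$ elsewhere. Consistency gives $C^v(y)=\hat x^v$. The offer made to $v$ by the tree is within $3\eta$ of $y$. So on each tree edge $v$ takes at most $x_e+3(L+1)\eta<x_e+r_e$, a contradiction. □

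### 5.2 A Reduction from Systems to Acyclic Networks

In (4), wires come in opposite pairs, while a general system may connect ports freely. Kirchhoff agents can separate the two directions.

**Theorem 6.** *For every $\mathcal F_{\mathcal C}$-system one can construct in polynomial time an acyclic $\mathcal C$-network with three layers of agents, whose ε-stable flows yield $O(\varepsilon)$-equilibria. This holds even if only stars may block. The implied constant depends only on $\mathcal C$.*

*Proof.* Index each wire by the port $i$ that it enters. If it comes from a source, we may set $l_i=c_i$ to its constant value. Otherwise it comes from a port $\pi(i)$ of the same good and the opposite side, and
$$G_i=[\,b_i-R_{\pi(i)}\,]_{l_i}^{c_i}.$$
We may assume $b_i\ge c_i$. Indeed, if $b_i<c_i$, replacing both numbers by $\max(b_i,l_i)$ leaves $G_i$ unchanged, because rejections are nonnegative.

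Replace every gate by an agent of the same type and size. For each buying port $i$, add a Kirchhoff agent $P_i$ with a *quota contract* from $s$ of capacity $c_i$. Let $k$ be the port with $\pi(k)=i$. In order of preference, $P_i$ sells through:

1. a link to $P_{\pi(i)}$, of capacity $c_i-l_i$;
2. a contract to port $i$, of capacity $c_i$;
3. a contract to $t$, of capacity $b_k-c_k$;
4. a link to $P_k$, of capacity $c_k-l_k$;
5. a contract to $t$, of capacity $c_i$.

Omit the first if $\pi(i)$ does not exist, and the third and fourth if $k$ does not exist. For a selling port, use the same construction with buying and selling exchanged and with $s$ and $t$ exchanged. The fourth contract of $P_i$ is the first contract of $P_k$.

The three layers are the agents $P_i$ of buying ports, the original agents, and the agents $P_i$ of selling ports. Lemma 9 completes the proof. □

**Lemma 9.** *Let $x$ be ε-stable with respect to stars. Let $f_i$ be $c_i$ minus the flow on the first contract of $P_i$, counting an omitted contract as zero. Then $f$ is an $O(\varepsilon)$-equilibrium.*

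*Proof.* Clearly $l_i\le f_i\le c_i$. Write $\approx$ for equality up to $O(\varepsilon)$.

Let $q_i$ be the flow on the quota contract of $P_i$. The total on its five ranked contracts is within $6\varepsilon$ of $q_i$. If $c_i-q_i>7\varepsilon$, raise the quota contract and the fifth contract until both sides total $c_i$. This is a blocking star. Hence $q_i\approx c_i$.

Define the *room* of a ranked contract at $P_i$ as the positive part of $q_i$ minus the flow on the contracts ranked above it. If only this contract's offer is raised, $P_i$ takes the smaller of the offer and the room. In particular, the flow exceeds the room by at most ε. No single contract blocks. Therefore:

(∗) On a link or a third contract, the flow is within ε of the minimum of its capacity and its rooms.

Let $y_i$ be the room of the second contract of $P_i$. Then $y_i\approx f_i$ and $y_i\le c_i$. We claim that every original agent $v$ satisfies
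$$x_v\approx C^v(y_v).\tag{5}$$

Start with $u=\max(x_v,y_v)$, which is within ε of $y_v$. While some port $i$ has $u_i>x_i$ and $C^v_i(u)\le x_i+\varepsilon$, lower $u_i$ to $x_i$. Lowering it as far as $\max(x_i,C^v_i(u))$ does not change the choice, by consistency. The rest of the step changes the choice by at most $L\varepsilon$. Each port is lowered at most once, so the final $u$ has $C^v(u)\approx C^v(y_v)$.

Suppose that some ports still have $u_i>x_i$. At these ports put $r_i=C^v_i(u)-x_i>\varepsilon$, and put $r_i=0$ elsewhere. Then $C^v(u)\le x_v+r\le u$, so $v$ takes all the increments. Each corresponding $P_i$ takes its increment, because $x_i+r_i\le u_i=y_i$. This is a blocking star. Hence the final $u$ equals $x_v$, and (5) follows from $C^v(x_v)\approx x_v$.

Now let $\pi(k)=i$, where $i$ is a port of $v$, and write $R_i=R^v_i(f_v)$. By (5), the room of the third contract of $P_i$ is $\approx R_i$. By (∗), the room of its fourth contract is $\approx\max(0,R_i-b_k+c_k)$. The room of this link at $P_k$ is $q_k\approx c_k$, and its capacity is $c_k-l_k$. Applying (∗) once more gives
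$$f_k\approx c_k-[\,R_i-b_k+c_k\,]_0^{c_k-l_k}=[\,b_k-R_i\,]_{l_k}^{c_k}=G_k(f).$$
Wires from a source have $f_k=G_k(f)$ exactly. □

### 5.3 The Classification

*Proof of Theorem 1.* Existence follows from Brouwer's theorem and Theorem 5 with $\eta=0$. It remains to identify the tame classes of $\mathcal F_{\mathcal C}$. We test the Kirchhoff agent of a good $\tau$ in three ways.

1. If it has a positive offer at only one port, it rejects that offer entirely. So there are derivatives $-1$ from $\tau^+$ to $\tau^-$ and back. These two goods therefore lie in one class. They must have equal prices in a conservative class and opposite signs in a monotone one.
2. Give it buying offers $u_1,u_2$ and one large selling offer $u_3$. The rejection at the selling port is $u_3-u_1-u_2$, so the class is not join-free. Raising $u_1$ and $u_2$ equally shows that nonexpansiveness requires $2\le2^{1/p}$. Thus $p=1$.
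3. Give it two selling offers of 1, and raise one buying offer from 0 to 2. Two rejections change, so the class is not fork-free.

The classes of $\mathcal F_{\mathcal C}$ are thus the sets $\{\tau^+,\tau^-:\tau\in K\}$, where $K$ is a class of $\mathcal C$. Such a class is conservative exactly when $K$ is.

For monotonicity, give $\tau^+$ the sign $\chi_\tau$. Then input $i$ has sign $\chi_i$, and the output $-R_j$ has sign $-\chi_j$. So the class is monotone exactly when $K$ is substitutable. Theorems 2, 5 and 6 now give all three assertions. □

Call a type *rational piecewise linear* if it is given by finitely many full-dimensional rational polyhedra covering its domain, with a rational affine map on each.

**Corollary 1.** *Suppose all types in $\mathcal C$ are rational piecewise linear. An exact stable flow can be found in polynomial time if every class is conservative, and in quasi-polynomial time if every class is conservative or substitutable. Otherwise the problem is PPAD-complete. These conditions can be tested in time polynomial in the description of $\mathcal C$.*

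*Proof.* Let $A$ range over the Jacobians of $R$ on the pieces, restricted to a class. Conservativeness is the rational linear system $\sum_jw_j|A_{ji}|\le w_i$ with $w\ge1$. So it can be tested, and the prices can be taken rational. Substitutability is a set of parity constraints on the signs.

Find an η-equilibrium of (4), and choose for each agent a piece containing its offers. Minimizing the largest residual of (4) over these pieces is a linear program. Its encoding length is polynomial in the size of the network and independent of η. Its optimum is therefore zero or at least $2^{-\mathrm{poly}}$. For η below this bound, we obtain an exact equilibrium and hence a stable flow. This proves the time bounds and membership in PPAD. Hardness follows from Theorem 1, since a stable flow is ε-stable. □

We finish with three simple types.

- A *converter* of rational rate $a>0$ buys $z=\min(u_1,u_2/a)$ and sells $az$.
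- A *pairing agent* buys $\min(u_1,u_2)$ at each of two ports of one good. It plays the role of an edge in a non-bipartite matching market.
- An *assembly agent* trades $\min(u_1,u_2,u_3)$ at each of three ports, with any goods and sides. It also represents a contract with three parties.

**Corollary 2.** *The following hold for finding an ε-stable flow.*

1. *Suppose there is one good and $\mathcal C$ contains a converter of rate $a\ne1$. The problem is solvable in quasi-polynomial time if all types are fully substitutable, and is PPAD-complete otherwise.*
2. *Suppose $\mathcal C$ consists of Kirchhoff and pairing agents for every good, together with any converters. The problem is solvable in polynomial time if there are positive prices at which every converter breaks even, and is PPAD-complete otherwise.*
3. *If $\mathcal C$ contains an assembly agent, the problem is PPAD-complete.*

*Proof.* A converter from $\sigma$ to $\tau$ puts both goods in one class. Its cross derivatives are $-a$ and $-1/a$. So it satisfies the price condition exactly when $w_\sigma=aw_\tau$. With one good this fails, and reversing that good has no effect. This proves the first assertion.

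For Kirchhoff and pairing agents, each column of each Jacobian of $R$ has one nonzero entry, equal to $\pm1$. So they satisfy the price condition at all prices. A pairing agent violates substitutability under every choice of signs. This proves the second assertion.

The goods of an assembly agent lie in one class. Substitutability would require its three ports to have pairwise opposite signs. Conservativeness would require both $w_1\ge w_2+w_3$ and $w_2\ge w_1+w_3$. Neither is possible. □

## 6 Conclusion

We classified the stable flow problem for all finite families of consistent, Lipschitz and efficiently computable agents that include the Kirchhoff agents and come in arbitrary sizes. Complementarities are tractable when some prices rule out amplification, and amplification is tractable when the agents are substitutable. A class of goods with neither property makes the problem PPAD-complete. For general systems of gates, the price condition extends to every ℓ_p norm. The only further easy classes are those without forks or without joins.

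Two questions about high precision remain. The first is whether the quasi-polynomial bound for substitutable classes can be made polynomial. This is possible for the piecewise linear mappings of Lin and Nguyen [4], and our bound does not improve on theirs. For unrestricted monotone maps it is impossible under cryptographic assumptions [25]. The second is whether the assumption of rational prices can be removed from part 3 of Theorems 1 and 2.

Our hardness proofs use networks of unrestricted shape and agents of different sizes. It would also be useful to know how the classification changes when either freedom is limited.
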